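\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\bf Generic level sets of the value function belong to no tame category: single-input affine systems and rank 2 distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Bt}{\widetilde B}
\newcommand{\kt}{\tilde k}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study analytic systems $\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x)$ with cost $\int_0^T|u|^2dt$ in the two cases where abnormal minimizers survive perturbation: single-input systems with drift, and sub-Riemannian structures of rank 2. The value function may then fail to be subanalytic, and one asks which larger tame category contains it. We prove that for generic systems of dimension at least 19 (resp.\ 20) there is none. If twenty explicit brackets are independent at the initial point, then in every small time the value function has level sets which meet a semialgebraic set in infinitely many connected components, and from which every Borel set can be defined. In sub-Riemannian geometry this holds for all small spheres of every analytic metric on the distribution.
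\end{abstract}

\paragraph{Key words:} optimal control, value function, abnormal minimizers, o-minimal structures, sub-Riemannian geometry.

\section{Introduction}
Let $f_0,\dots,f_m$ be analytic vector fields near the origin of $\R^n$, and fix $T>0$. We study the \emph{affine control system} with \emph{quadratic cost}
\begin{equation}\label{syst}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad x(0)=0,\qquad C(u)=\int_0^T\sum_{i=1}^m u_i^2\,dt .
\end{equation}
The \emph{end-point mapping} $E$ sends a control $u\in L^2$ to $x(T)$, and its critical points are called \emph{abnormal}. The \emph{value function} is $S(x)=\inf\{C(u):E(u)=x\}$, and we set $M_{\le r}(T)=\{S\le r\}$. When $f_0=0$, this level set is the sub-Riemannian ball of radius $\sqrt{rT}$.

One would like to place these sets in a category which is stable under the usual geometric operations and has the finiteness properties of semialgebraic geometry. Such categories are called \emph{o-minimal structures}. Agrachev \cite{Ag} for sub-Riemannian spheres, and Tr\'elat \cite{T} for affine systems, proved that subanalytic sets suffice in the absence of abnormal minimizers. This settles the generic case when there are enough controls: $m\ge3$ without drift (Agrachev and Gauthier \cite{AG}), and $m\ge2$ with drift (Chitour, Jean and Tr\'elat \cite{CJT}). Two cases remain:
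\begin{itemize}
\item[(A)] single-input affine systems, $m=1$;
\item[(SR)] sub-Riemannian structures of rank 2, that is $f_0=0$ and $m=2$.
\end{itemize}
In both, abnormal minimizers are stable under perturbation \cite{BK,LS,AS}. The subanalytic category is then too small, as it is for other optimal control problems \cite{LoS}. In the classical examples, however, it is enough to add the exponential function: this is so for the flat Martinet sphere \cite{ABCK}, for the integrable Martinet spheres \cite{BT}, and for the planar example of \cite{T}. The problem of finding the right category is raised in \cite{T} and \cite{BT}.

We show that \emph{for generic systems of large dimension no such category exists} (Theorem \ref{main} and its corollaries). Our only assumption is the independence of twenty brackets at $0$. It is generic for $n\ge19$ in case (A) and for $n\ge20$ in case (SR). For every small $T$, and $r$ comparable to $T$, we find a semialgebraic set whose intersection with $M_{\le r}(T)$ has infinitely many connected components. These accumulate at a point reached by a unique minimizer, which is analytic. Moreover, starting from $M_{\le r}(T)$ and the semialgebraic sets, finitely many Boolean operations, products and projections produce any given Borel set. Thus small spheres are generically subanalytic in rank at least 3, whereas in rank 2 and dimension at least 20 they generically belong to no o-minimal structure.

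Other pathologies of abnormal curves have recently been obtained in specially built structures \cite{CJM,LRT,WZ}. Here the system is given, and we only choose a covector. The idea that a generic system of large dimension contains a degenerate self-similar extremal comes from Kupka's work on the Fuller phenomenon \cite{Ku}. Our normal form is a degenerate version of those used in \cite{BK,T2}, and the proof of minimality follows the pattern of \cite{LS,AS}. We do not claim that the bounds 19 and 20 are optimal, and we do not decide whether the level sets admit a $C^1$ stratification.

The reasoning is the following. We construct an abnormal trajectory along which the Hessian of $E$ is, to first approximation, the homogeneous quadratic form
$$\int t^4b(t)^2dt+\iint_{t'<t}(\kappa_2tt'^2+\kappa_3t'^3)\,b(t)b(t')\,dt'dt ,$$
where $b$ is a primitive of the variation of the control. For suitable $\kappa_2,\kappa_3$ this form is positive, but its Jacobi equation has the oscillating solution $t^{\alpha-5/2}\cos(\omega\log t)$. That solution has infinite cost, so a trajectory can follow it only outside an initial layer $[0,\lambda]$. The price of the layer depends on the phase $\omega\log\lambda$. We read this price off the level set by minimizing a polynomial (Proposition \ref{osc}).

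Section 2 recalls o-minimal structures and states the bracket condition. In Section 3 we construct the abnormal trajectory and expand the end-point mapping along it. Section 4 contains the main theorem and its proof, and Section 5 the consequences for sub-Riemannian geometry.

\section{Preliminaries}
\subsection{O-minimal structures}
We refer to \cite{DM} for the following notions.

\begin{defi}
A \emph{structure} is a collection of subsets of the spaces $\R^N$, $N\ge1$, which contains the semialgebraic sets and is stable under finite unions, complements, products and projections. It is \emph{o-minimal} if its members in $\R$ are finite unions of points and intervals. A set $K$ \emph{defines} a set $K'$ if every structure containing $K$ contains $K'$. Functions are identified with their graphs.
\end{defi}

Every member of an o-minimal structure has finitely many connected components. Bounded subanalytic sets, exp-log sets and their Pfaffian extensions \cite{Sp} all lie in o-minimal structures. At the opposite extreme, $\Z$ defines every Borel subset of every $\R^N$ \cite[37.6]{Ke}. We shall use a theorem of Hieronymi.

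\begin{prop}[{\cite[Theorem 1.3]{H}}]\label{hier}
Let $a,a'>1$ with $\log a/\log a'$ irrational. A structure containing $a^{\Z}$ and $a'^{\Z}$ contains $\Z$.
\end{prop}

\subsection{A generic condition on the brackets}
In both cases the trajectories are tangent to a rank 2 distribution $\Delta=\mathrm{Span}\{X,Y\}$. In case (SR) we take $X=f_1$ and $Y=f_2$ on $\R^n$. In case (A) we add the time to the state and take
$$X=\partial_t+f_0+cf_1,\qquad Y=f_1\qquad\text{on }\R\times\R^n,$$
where $c$ is a constant. Set $Z_j=\mathrm{ad}^jX.Y$. Our assumption is:
\begin{quote}
$(H)$ The following twenty vectors are linearly independent at $0$:
$$X,\qquad Z_j\ \ (0\le j\le8),\qquad [Z_i,Z_j]\ \ (0\le i<j,\ i+j\le5),\qquad [Y,[Y,Z_1]].$$
\end{quote}
Give $X$ the weight $1$ and $Y$ the weight $13/4$. These twenty brackets form a basis of the part of weight at most $23/2$ of the free Lie algebra on $X,Y$.

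\begin{rem}\label{generic}
Condition $(H)$ fails on an algebraic set of $8$-jets at $0$. This set is proper if $n\ge20$ in case (SR), and if $n\ge19$ in case (A). Indeed, let $G$ be the nilpotent group obtained by killing all brackets of weight greater than $23/2$. Examples are given by $G$ and by $\exp(\R X)\backslash G$ respectively, and by their products with a vector space. In case (A), if $(H)$ holds for one value of $c$, then it holds for all but finitely many.
\end{rem}

\begin{lem}\label{frames}
Let $(X_0,Y_0)$ be another analytic frame of $\Delta$, and let $a$ be an analytic function with $a(0)=0$ and $X_0a=0$. Suppose that $X=h_1X_0+ah_2Y_0$ with $h_1,h_2$ analytic. If $(X,Y)$ satisfies $(H)$, so does $(X_0,Y_0)$.
\end{lem}

\begin{proof}
For $d\ge0$, let $\mathcal G_d$ be the module over analytic functions generated by the fields $a^jW$, where $W$ is a bracket of $X_0,Y_0$ of weight at most $d+13j/4$. Since $Wa=0$ unless $W$ has weight at least $13/4$, the Leibniz rule gives $[\mathcal G_d,\mathcal G_{d'}]\subset\mathcal G_{d+d'}$. Now $X\in\mathcal G_1$ and $Y\in\mathcal G_{13/4}$, so $\mathcal G_{23/2}$ has dimension at least 20 at $0$. At that point it is spanned by the twenty brackets of $X_0,Y_0$.
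\end{proof}

\section{The end-point mapping along a degenerate abnormal trajectory}
We assume $(H)$ from now on. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2$ and $L^1$, and $\lesssim$ for an inequality up to a constant factor. The symbol $O_4$ denotes an analytic function of $(t,t')$ vanishing to order 4 at the origin. A quadratic form and its symmetric bilinear form carry the same name.

Some of our integrands contain, near $0$, finitely many non-integrable powers $t^z$ with $\re z\notin\Z$. Their integrals are always \emph{finite parts}, computed by the rule $\int_0^tt'^zdt'=t^{z+1}/(z+1)$. This rule commutes with dilations.

\subsection{The model}
Let $\alpha=1/20$, $\omega\in(0,1]$ and $z_0=\alpha+i\omega$. Define real numbers $\kappa_2,\kappa_3$ by
$$\Pi(z):=\frac{(z^2-z_0^2)(z^2-\bar z_0^2)}{(z^2-\frac14)(z^2-\frac94)}=1+\frac{\kappa_2/2}{\frac14-z^2}+\frac{3\kappa_3/2}{\frac94-z^2}.$$
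Set $k_0(t,t')=\kappa_2tt'^2+\kappa_3t'^3$ and
\begin{align*}
B_0(b)&=\int_0^\infty t^4b^2dt+\iint_{0<t'<t}k_0(t,t')b(t)b(t')\,dt'dt,\\
\mathcal L\sigma(t)&=2t^4\sigma(t)+\int_0^t\big(k_0(t,t')-k_0(t',t)\big)\sigma(t')\,dt'.
\end{align*}

\begin{lem}\label{model}
We have $\|t^2b\|^2\lesssim B_0(b)\lesssim\|t^2b\|^2$, with constants independent of $\omega$. Moreover $\mathcal L\,t^{z-5/2}=2\Pi(z)\,t^{z+3/2}$ if $z>3/2$ or $z\in z_0+\mathbb N$.
\end{lem}

\begin{proof}
Write $t^2b=t^{-1/2}g(\log t)$, so that $\|g\|=\|t^2b\|$. Then
$$B_0(b)=\int g^2+\frac12\iint\big(\kappa_2e^{-|s-s'|/2}+\kappa_3e^{-3|s-s'|/2}\big)g(s)g(s')\,ds\,ds'.$$
The Fourier multiplier of this form is $\Pi(iy)=|y^2+z_0^2|^2/\big((y^2+\frac14)(y^2+\frac94)\big)$. Since $\alpha>0$, it lies between two positive constants for $y\in\R$ and $\omega\in[0,1]$. Next, with $j=z-5/2$,
$$\mathcal L\,t^j=\Big(2-\frac{\kappa_2}{(j+2)(j+3)}-\frac{3\kappa_3}{(j+1)(j+4)}\Big)t^{j+4}=2\Pi(z)\,t^{j+4}.\qedhere$$
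\end{proof}

\subsection{Normal form}
\begin{prop}\label{normal}
There exist analytic coordinates $(t,b,\xi)$ centered at $0$, with $\xi=(\xi_0,\xi_1,\dots)$, in which $\Delta$ is spanned by
$$Y=\partial_b\qquad\text{and}\qquad\hat X=\partial_t+b\,F(t,b,\xi)\cdot\partial_\xi ,$$
and such that the following holds, where $v(t)=F(t,0,0)$.
\begin{enumerate}
\item $\hat X(0)=X(0)$. In case (A), $t$ is the time. In case (SR), $|\hat X|=1$ on the $t$-axis.
\item $v_0(t)=1+O(t^2)$ and $v_1(t)=t+O(t^2)$.
\item There is an analytic function $w(\xi)$, with $w(0)=0$ and $dw(0)\ne0$, such that
\begin{equation}\label{Xw}
\hat Xw=\mu(t)b^2+b\,\Gamma(t)\cdot\xi+O\big(|t||b|^3+b^4+b^2|\xi|+|b||\xi|^2\big),
\end{equation}
where $\mu(t)=t^4+O(t^5)$ and $k(t,t'):=\Gamma(t)\cdot v(t')=k_0(t,t')+O_4$.
\end{enumerate}
In case (A) these objects depend continuously on $c$, as holomorphic functions on a fixed neighborhood of $0$, when $c$ varies in a small interval.
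\end{prop}

\begin{proof}
\emph{Choice of a covector.} Let $\eta$ be coordinates on a submanifold of codimension 2 through $0$, transversal to $\Delta$, and contained in $\{t=0\}$ in case (A). In the chart $(t,a,\eta)\mapsto e^{aY}e^{tX}(\eta)$ we have $Y=\partial_a$, and $X=\partial_t$ on $\{a=0\}$. Hence
$$X_0:=\frac{X-(Xa)Y}{Xt}=\partial_t+G(t,a),\qquad G(t,a)=aH_1(t)+a^2H_2(t)+a^3H_3(t)+\cdots,$$
where the $H_l(t)$ are vector fields in $\eta$. By Lemma \ref{frames}, $(X_0,Y)$ satisfies $(H)$.

Give the $t$-derivative $H_l^{(j)}$ the weight $j+1+13l/4$. At $0$, a bracket of $X_0,Y$ of length at least 2 is a linear combination of brackets of the $H_l^{(j)}$ of the same weight. Those of weight at most $23/2$ are the eighteen vectors
$$H_1^{(j)}\ (j\le7),\qquad H_2^{(j)}\ (j\le4),\qquad H_3,\qquad[H_1^{(i)},H_1^{(j)}]\ (i<j,\ i+j\le3).$$
They are therefore independent at $0$. Thus there is a covector $p$ at $\eta=0$ such that
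\begin{gather*}
p\cdot H_1(t)=O(t^8),\qquad p\cdot H_2(t)=t^4+O(t^5),\qquad p\cdot H_3(t)=O(t),\\
p\cdot[H_1(t'),H_1(t)]=k_0(t,t')-k_0(t',t)+O_4 .
\end{gather*}

\emph{The abnormal trajectory.} Let $y$ be holomorphic and bounded on the disc $|t|<\varepsilon$. Put $\sigma=t^4y$, and let $\Theta_t$ be the flow of $G(t,\sigma(t))$ from time $0$. We want to solve
$$h(t):=p\cdot\big(\Theta_t^*\,\partial_aG(t,\sigma(t))\big)(0)=0 .$$
For an analytic field $V$ we have $\Theta_t^*V=V+\int_0^t\sigma(t')[H_1(t'),V]\,dt'+O(t^9)$. The choice of $p$ then gives
$$h=p\cdot H_1+\mathcal L\sigma+t^9\mathcal N(y).$$
Here $\mathcal N$ is a holomorphic map for the sup norm, bounded on any given ball uniformly for small $\varepsilon$. By Cauchy's estimates it is also uniformly Lipschitz on such a ball.

By Lemma \ref{model}, $\mathcal L\sigma=t^8\mathcal Dy$, where $\mathcal Dt^j=2\Pi(j+\frac{13}2)t^j$. These multipliers are nonzero and equal to $2+O(j^{-2})$. So $\mathcal D^{-1}$ is bounded for the sup norm, independently of $\varepsilon$. For small $\varepsilon$, the map $y\mapsto-\mathcal D^{-1}(t^{-8}p\cdot H_1+t\mathcal N(y))$ is a contraction of a large ball. Its fixed point is real by uniqueness, and gives $h=0$.

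\emph{The coordinates.} Put $b=a-\sigma(t)$ and $\eta=\Theta_t(\xi)$. Then
$$\hat X:=X_0+\sigma'Y=\partial_t+\sum_{l\ge1}b^lF_l(t),\qquad F_l(t)=\frac1{l!}\,\Theta_t^*\,\partial_a^lG(t,\sigma(t))=H_l(t)+O(t^4).$$
At $\xi=0$ we have
$$p\cdot F_1=h=0,\qquad p\cdot F_2=p\cdot(H_2+3\sigma H_3)+O(t^5)=t^4+O(t^5),\qquad p\cdot F_3=O(t).$$
Hence (\ref{Xw}) holds for $w=p\cdot\xi+P(\xi)$, whatever the quadratic form $P$, and $k(t,t')=(F_1(t')F_1(t)w)(0)$. Since $k(t,t')-k(t',t)=p\cdot[F_1(t'),F_1(t)]$, the Taylor polynomial of degree 3 of $k-k_0$ is symmetric. The form $P$ contributes $2P(v(t),v(t'))$ to $k$, and the vectors $v^{(j)}(0)=H_1^{(j)}$, $j\le3$, are independent. So $P$ can be chosen to cancel this Taylor polynomial.

In case (SR) we replace $t$ by the arclength along the $t$-axis, which is $t+O(t^2)$, and rescale $\hat X$ accordingly. This preserves property 3. A linear change of $\xi$ gives property 2. Each step is continuous in $c$.
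\end{proof}

\subsection{Expansion of the end-point mapping}
Let $\gamma(s)=(s,0,0)$ for $0\le s\le T$, let $A=\gamma(T)$, and let $r$ be the cost of $\gamma$. Thus
\begin{equation}\label{r}
r=T\quad\text{in case (SR)},\qquad r=T\big(c^2+O(T)\big)\quad\text{in case (A)}.
\end{equation}
In case (A) we identify $\R^n$ with $\{T\}\times\R^n$. The trajectory $\gamma$ is abnormal, because $Yw=0$ and $\hat Xw$ vanishes to second order on $\gamma$. In this subsection $T$ is small, and the constants depend neither on $T$ nor on $c$.

Trajectories of cost at most $r+T$ stay at distance $O(T)$ from $0$. By the weak continuity of $E$ \cite[\S3.2]{T}, the set $M_{\le r}(T)$ is therefore compact, and each of its points is reached by a minimizer. We call \emph{admissible} a trajectory $s\mapsto(t,b,\xi)(s)$ on $[0,T]$, starting from $0$, with cost at most $r+T$ and $|\dot t|\le2$. Minimizers of cost at most $r$ are admissible: in case (A), $\dot t=1$, and in case (SR) they have constant speed at most 1.

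We first rewrite the cost. In case (A), write $\hat X=\partial_t+f_0+u_*f_1$ in the original coordinates, so that $u=u_*+\dot b$ and $u_*(0)=c$. Put
$$e=\int_0^T\dot b^2ds,\qquad\theta=u_*^2\,dt+2u_*\,db .$$
In case (SR), put
$$e=\int_0^T\Big|\dot x-\frac{\hat X}{|\hat X|}\Big|^2ds,\qquad\theta=2\Big\langle\frac{\hat X}{|\hat X|},\cdot\Big\rangle .$$
In both cases $C(u)-e-\int\theta$ does not depend on the trajectory. Write $\theta=\theta_0\,dt+\theta_1\,db$ on $\Delta$, and set
$$\psi=\int_0^t\theta_0(t',0,\xi)\,dt'+\int_0^b\theta_1(t,b',\xi)\,db',\qquad D=\psi(A)-\psi .$$
Then $\theta-d\psi=b\varphi\,dt$ on $\Delta$, with $\varphi$ analytic. Comparison with $\gamma$ gives
\begin{equation}\label{cost}
D(x(T))=r-C(u)+e+\int_0^Tb\,\varphi\,\dot t\,ds .
\end{equation}
For an admissible trajectory we have
\begin{equation}\label{kin}
\|\dot b\|^2+\|\dot t-1\|^2\lesssim e\lesssim T .
\end{equation}
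In case (SR) this follows from $\dot x=\dot t\hat X+\dot bY$ and $\big||\hat X|-1\big|\lesssim|b|+|\xi|\lesssim\|\dot b\|$.

\begin{defi}
The \emph{size} of an admissible trajectory is the least $\Lambda\ge0$ such that $e\le\Lambda^{11/2}$ and $\|s^2b\|^2\le\Lambda^{23/2}$.
\end{defi}

A bump in $b$ of height $\Lambda^{13/4}$ on $[0,\Lambda]$ has size of order $\Lambda$. By (\ref{kin}), all sizes are small if $T$ is small. Define
$$\ell(b)=\int_0^Tv\,b\,ds,\qquad B(b)=\int_0^T\mu\,b^2ds+\iint_{0<s'<s<T}k(s,s')b(s)b(s')\,ds'ds .$$

\begin{prop}\label{expansion}
At the end-point of an admissible trajectory of size at most $\Lambda\le1$,
\begin{gather*}
w=B(b)+O(\Lambda^{47/4}),\qquad\xi=\ell(b)+O(\Lambda^{13/2}),\\
D=r-C(u)+e+O\big(|\xi_0|+|\xi_1|+\Lambda^{23/4}\big).
\end{gather*}
\end{prop}

\begin{proof}
We have $b(0)=0$. Splitting the integral at $s=\Lambda$ gives $\|b\|^2\le\Lambda^2\|\dot b\|^2+\Lambda^{-4}\|s^2b\|^2\lesssim\Lambda^{15/2}$. By H\"older's inequality, the bound $b^2\le2\|b\|\|\dot b\|$, and the same splitting, we get
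$$\int s^jb^2\lesssim\Lambda^{15/2+j}\ \ (0\le j\le4),\qquad\sup|b|\lesssim\Lambda^{13/4},\qquad\sup|\xi|\lesssim\|b\|_1\lesssim\Lambda^{17/4}.$$
Moreover $|t|\le2s$, and both $\|\dot t-1\|$ and $\sup|t-s|$ are $O(\Lambda^{11/4})$.

From $\dot\xi=bF\dot t$ we obtain
\begin{equation}\label{xi}
\xi(s)=\int_0^sv(t)\,b\,\dot t\,ds'+O(\Lambda^{15/2}).
\end{equation}
Replacing $(t,\dot t)$ by $(s',1)$ in this integral makes an error $\lesssim\Lambda^{11/4}(\|b\|_1+\|b\|)\lesssim\Lambda^{13/2}$. This is the formula for $\xi$.

In the same way, the integral in (\ref{cost}) equals $\int\varphi(s,0,0)\,b\,ds+O(\Lambda^{13/2})$. Up to $O(s^2)$, the function $\varphi(s,0,0)$ is a linear combination of $v_0$ and $v_1$. This gives the formula for $D$.

Finally we integrate $\dot w=\dot t\,\hat Xw$. The remainder in (\ref{Xw}) contributes $O(\Lambda^{47/4})$, and so does the remainder in (\ref{xi}). With $t'=t(s')$, we are left with
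$$\int\mu(t)\,b^2\,\dot t\,ds+\iint_{s'<s}k(t,t')\,b(s)b(s')\,\dot t(s)\dot t(s')\,ds'ds .$$
Again we replace $(t,\dot t)$ by $(s,1)$. In the first term the error is at most a constant times
$$\Lambda^{11/4}\int s^3b^2+\sup|b|\,\|s^2b\|\,\|\dot t-1\|\lesssim\Lambda^{47/4}.$$
In the second term the kernel changes by $O\big(s^2(\Lambda^{11/4}+|\dot t(s)-1|+|\dot t(s')-1|)\big)$. So the error is $\lesssim\Lambda^{11/4}\|s^2b\|(\|b\|_1+\|b\|)\lesssim\Lambda^{49/4}$.
\end{proof}

The form $B$ need not be continuous for the norm $\|s^2b\|$. We correct it by a form of finite rank. Let $g_0(t)=k(t,0)=O(t^4)$ and $g_1(t)=\partial_{t'}k(t,0)=O(t^3)$. Define $\Bt$ like $B$, with the kernel
$$\kt(t,t')=k(t,t')-\sum_{i=0,1}\big(g_i(t)v_i(t')+v_i(t)g_i(t')\big).$$
Then
\begin{equation}\label{BBt}
B(b)=\Bt(b)+\sum_{i=0,1}\ell_i(b)\int_0^Tg_i\,b\,ds .
\end{equation}
The function $\kt-k_0$ is $O_4$ and divisible by $t'^2$. Hence it is $O(t^2t'^2)$ for $0\le t'\le t$, and
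\begin{equation}\label{pert}
|(\Bt-B_0)(b_1,b_2)|\lesssim\int_0^Ts^5|b_1b_2|\,ds+\|s^2b_1\|_1\|s^2b_2\|_1\lesssim T\|s^2b_1\|\|s^2b_2\| .
\end{equation}
By Lemma \ref{model}, for $T$ small,
\begin{equation}\label{coer}
\|s^2b\|^2\lesssim\Bt(b)\lesssim\|s^2b\|^2 .
\end{equation}

\begin{prop}\label{apriori}
Let $T$ be small and $\Lambda_0\ge0$. Suppose that a point $x\in M_{\le r}(T)$ satisfies
$$w\le\Lambda_0^{23/2},\qquad D\le\Lambda_0^{11/2},\qquad|\xi_0|,|\xi_1|\le\Lambda_0^{23/4}.$$
Then every minimizer reaching $x$ has size $O(\Lambda_0)$. In particular $\gamma$ is the unique minimizer reaching $A$.
\end{prop}

\begin{proof}
Let $\Lambda$ be the size. We may assume $\Lambda\ge\Lambda_0$. Proposition \ref{expansion}, (\ref{BBt}), (\ref{coer}) and $C(u)\le r$ give
$$\|s^2b\|^2\lesssim\Lambda_0^{23/4}\Lambda^{23/4}+\Lambda^{47/4},\qquad e\lesssim\Lambda_0^{11/2}+\Lambda^{23/4}.$$
Either $\|s^2b\|^2=\Lambda^{23/2}$ or $e=\Lambda^{11/2}$. In the corresponding inequality, the last term is $\Lambda^{1/4}$ times the left-hand side, so it can be absorbed when $T$ is small. Thus $\Lambda\lesssim\Lambda_0$. For $x=A$ we take $\Lambda_0=0$, and get $b=0$ and $\dot t=1$.
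\end{proof}

\subsection{An oscillating solution of the Jacobi equation}
\begin{prop}\label{jacobi}
There is a function $\chi(t)=\re\big(t^{z_0-5/2}y(t)\big)$, with $y$ analytic near $0$ and $y(0)=1$, which has the following property. For $T$ small, the vector $l=\int_0^Tv\chi\,dt$ is nonzero, and there is a linear form $p_1$ such that, for every bounded $b$ and every $\nu\in\R$,
\begin{equation}\label{square}
B(b)-\nu\,p_1\cdot\ell(b)+\nu^2\Bt(\chi)=\Bt(b-\nu\chi)+\sum_{i=0,1}\big(\ell_i(b)-\nu l_i\big)\int_0^Tg_i\,b\,dt .
\end{equation}
\end{prop}

\begin{proof}
We solve
\begin{equation}\label{jac}
2\mu(t)\chi(t)+\int_0^t\big(k(t,t')-k(t',t)\big)\chi(t')\,dt'=0 .
\end{equation}
Insert $t^{z_0-5/2}y$ and divide by $t^{z_0+3/2}$. By Lemma \ref{model} we get $\mathcal D'y+t\mathcal Ry=0$, where $\mathcal D't^j=2\Pi(z_0+j)t^j$. Termwise integration only divides by numbers of modulus at least $\frac12-\alpha$. Hence $\mathcal R$ is bounded for the norm $\sum|y_j|\varepsilon^j$, uniformly for small $\varepsilon$. Now $\Pi(z_0)=0$, while the numbers $\Pi(z_0+j)$, $j\ge1$, are nonzero and tend to 1. So for small $\varepsilon$ a Neumann series solves $y=1-\mathcal D'^{-1}(t\mathcal Ry)$. The real part $\chi$ solves (\ref{jac}), and $t^2\chi\in L^2$.

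Since $k-\kt$ is symmetric, (\ref{jac}) also holds with $\kt$. Therefore, if $t^2b\in L^2$,
\begin{align*}
2\Bt(\chi,b)&=\int_0^Tb(t)\Big(2\mu\chi+\int_0^t\kt(t,t')\chi(t')\,dt'+\int_t^T\kt(t',t)\chi(t')\,dt'\Big)dt\\
&=\int_0^Tb(t)\int_0^T\kt(t',t)\chi(t')\,dt'\,dt=\int_0^T\big(p_1\cdot v-l_0g_0-l_1g_1\big)\,b\,dt ,
\end{align*}
where $p_1\cdot\xi=(\int_0^T\Gamma\chi)\cdot\xi-\sum_{i=0,1}(\int_0^Tg_i\chi)\,\xi_i$. The first line converges absolutely by Hardy's inequality. Expanding $\Bt(b-\nu\chi)$ and using (\ref{BBt}) gives (\ref{square}). If $l$ were zero, the choice $b=\chi$ would give $\Bt(\chi)=0$, which contradicts (\ref{coer}).
\end{proof}

\section{Non-tameness of the value function and of its level sets}
\subsection{The main theorem}
\begin{thm}\label{main}
Consider the analytic system (\ref{syst}) in case (A) or (SR), and assume $(H)$. In case (A), let $c_0>0$ be a value of $c$ for which $(H)$ holds; in case (SR), let $c_0=1$. There is $\varepsilon>0$ with the following property. If $0<T\le\varepsilon$ and $|r/T-c_0^2|\le\varepsilon$, and if $K$ is any set such that
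$$\partial M_{\le r}(T)\subset K\subset M_{\le r}(T),$$
then:
\begin{enumerate}
\item There are a semialgebraic set $\Sigma$ and a point $A$ such that every neighborhood of $A$ meets infinitely many connected components of $\Sigma\cap K$. The point $A$ is reached by a unique minimizer, which is analytic and abnormal.
\item $K$ defines $\Z$, and hence every Borel set.
\end{enumerate}
In particular $K$ belongs to no o-minimal structure, and neither does its intersection with a neighborhood of $A$.
\end{thm}

With Remark \ref{generic} we obtain:

\begin{cor}
Let $m=1$ and $n\ge19$. If the $8$-jet of $(f_0,f_1)$ at $0$ lies outside a proper algebraic set, then for every small $T$ the value function $S$ belongs to no o-minimal structure. For all but finitely many $\varrho>0$, the same holds for $M_{\le\varrho T}(T)$ as soon as $T$ is small enough.
\end{cor}

\begin{rem}
If the control $u=0$ is regular, then $M_{\le r}(T)$ is subanalytic for $r$ below a threshold depending on $T$ \cite{T}. Under $(H)$, this threshold is therefore $o(T)$.
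\end{rem}

\subsection{The problem in the initial layer}
For $\zeta\in\mathbb C$, let $\chi_\zeta(\tau)=\re(\zeta\tau^{z_0-5/2})$. Let $\mathcal V_\zeta$ be the set of functions $\beta\in H^1_{loc}[0,\infty)$ such that
$$\beta(0)=0,\qquad\beta'\in L^2,\qquad\tau^2(\beta-\chi_\zeta)\in L^2,\qquad\int_0^\infty\beta\,d\tau=\int_0^\infty\tau\beta\,d\tau=0 .$$
The two moments converge because $\alpha<1/2$. Set
$$q(\zeta)=\inf_{\beta\in\mathcal V_\zeta}\Big(B_0(\beta-\chi_\zeta)+\|\beta'\|^2\Big).$$
We fix a smooth function $\vartheta$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. We also fix two smooth functions supported in $[1,2]$ whose pairs of moments are independent, and we call their linear combinations \emph{corrections}.

\begin{lem}\label{q}
If $\omega$ is small enough, then $q(e^{i\phi})=q_0+q_1\cos(2\phi-\phi_0)$ with $q_1>0$.
\end{lem}

\begin{proof}
The set $\mathcal V_\zeta$ contains $\vartheta\chi_\zeta$ plus a correction. The pairs $(\zeta,\beta)$ form a real vector space, on which we minimize a nonnegative quadratic form at fixed $\zeta$. So $q$ is a quadratic form on $\mathbb C=\R^2$, and it is enough to show that $q(1)\ne q(-i)$. We use Lemma \ref{model}, whose constants do not depend on $\omega$.

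We have $\chi_{-i}=\tau^{\alpha-5/2}\sin(\omega\log\tau)$ and $|\sin(\omega\log\tau)|\le\omega|\log\tau|$. The competitor above thus gives $q(-i)\lesssim\omega^2$.

On the other hand $\chi_1\ge\frac12$ on $[\frac12,1]$. If $\|\beta'\|\le\frac14$, then $|\beta|\le\frac14$ on $[0,1]$, and so $\|\tau^2(\beta-\chi_1)\|\gtrsim1$. Hence $q(1)\gtrsim1$.
\end{proof}

\subsection{Oscillation of the level set}
We fix $\omega$, a small $T$, and in case (A) a value of $c$ near $c_0$. Let $\gamma$, $A$ and $r$ be as in Section 3, and let $K$ lie between $\partial M_{\le r}(T)$ and $M_{\le r}(T)$. Constants may now depend on $T$. For small $\lambda>0$, put
$$\nu=\lambda^{23/4-\alpha}=\lambda^{57/10},\qquad\Lambda_0=\lambda^{99/100}.$$
These exponents ensure that, as $\lambda\to0$,
\begin{equation}\label{expo}
\nu=o(\Lambda_0^{23/4}),\quad\Lambda_0^{23/4}=o(\lambda^{11/2}),\quad\Lambda_0^{13/2}=o(\lambda^6),\quad\Lambda_0^{47/4}=o(\lambda^{23/2}).
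\end{equation}
Let $U_\lambda$ be the set of points $x\in\R^n$ such that $|x-A|\le\lambda$ and
$$w\le\Lambda_0^{23/2},\qquad D\le\Lambda_0^{11/2},\qquad|\xi-\nu l|\le\nu\lambda^{1/40},\qquad|\xi_i-\nu l_i|\le\lambda^6\ \ (i=0,1).$$
Define
$$\Phi_\lambda=\frac{w-\nu\,p_1\cdot\xi+\nu^2\Bt(\chi)}{\lambda^{23/2}}+\frac D{\lambda^{11/2}},\qquad V(\lambda)=\inf_{U_\lambda\cap K}\Phi_\lambda .$$
In these definitions we replace $w$, $\xi$ and $D$ by their Taylor polynomials of degree 12 at $A$, in the original coordinates $x$. Then $U_\lambda$ and $\Phi_\lambda$ are semialgebraic in $(\lambda,x)$, so $K$ defines $V$. The replacement makes errors $O(\lambda^{13})$, which are negligible in every estimate below.

\begin{prop}\label{osc}
As $\lambda\to0$, we have $V(\lambda)=q(\lambda^{i\omega})+o(1)$.
\end{prop}

\begin{proof}
It is enough to show that $V(\lambda)\to q(\zeta)$ along any sequence $\lambda\to0$ such that $\lambda^{i\omega}\to\zeta$.

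Consider an admissible trajectory of size $O(\Lambda_0)$ whose end-point $x$ satisfies $|x-A|\le\lambda$ and $\xi_i-\nu l_i=O(\lambda^6)$ for $i=0,1$. We rescale by
$$b(\lambda\tau)=\lambda^{13/4}\beta_\lambda(\tau),\qquad\nu\chi(\lambda\tau)=\lambda^{13/4}\chi^\lambda(\tau),\qquad d_\lambda=\beta_\lambda-\chi^\lambda,$$
and extend $d_\lambda$ by $0$ beyond $T/\lambda$. Here $\chi^\lambda(\tau)=\re\big(\lambda^{i\omega}\tau^{z_0-5/2}y(\lambda\tau)\big)$, which converges to $\chi_\zeta$. Let $B_\lambda$ be the rescaled form, defined by $\Bt(b-\nu\chi)=\lambda^{23/2}B_\lambda(d_\lambda)$. Proposition \ref{expansion}, (\ref{square}) and (\ref{expo}) give
\begin{equation}\label{Phi}
\Phi_\lambda(x)=B_\lambda(d_\lambda)+\frac{e+r-C(u)}{\lambda^{11/2}}+o(1).
\end{equation}
The forms $B_\lambda$ satisfy (\ref{coer}) uniformly in $\lambda$. By the first inequality in (\ref{pert}), if $f$ is supported in a fixed interval $[0,R]$, then
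\begin{equation}\label{conv}
|(B_\lambda-B_0)(d_\lambda,f)|\lesssim\lambda^{1/2}\|\tau^2d_\lambda\|\,\|\tau^2f\| .
\end{equation}

\paragraph{Lower bound.} Let $x_\lambda\in U_\lambda\cap M_{\le r}(T)$, with $\Phi_\lambda(x_\lambda)$ bounded above. By Proposition \ref{apriori}, applied with $2\Lambda_0$, a minimizer reaching $x_\lambda$ has size $O(\Lambda_0)$. So (\ref{Phi}) applies, with $C(u)\le r$. It shows that $\|\tau^2d_\lambda\|$ and $\|\beta_\lambda'\|$ are bounded. Along a subsequence, $\beta_\lambda\to\beta$ weakly in $H^1_{loc}[0,\infty)$, and $\tau^2d_\lambda\to\tau^2d$ weakly in $L^2$, where $d=\beta-\chi_\zeta$.

For $i=0,1$ we have
$$\int_0^{T/\lambda}\lambda^{-i}v_i(\lambda\tau)\,\beta_\lambda\,d\tau=\lambda^{-17/4-i}\,\ell_i(b)=O(\nu\lambda^{-21/4})\longrightarrow0 .$$
The part of this integral beyond $R$ is $O(R^{\alpha-1/2})$, uniformly in $\lambda$. Hence both moments of $\beta$ vanish, and $\beta\in\mathcal V_\zeta$.

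For $f$ with compact support, $B_\lambda(d_\lambda)\ge2B_\lambda(d_\lambda,f)-B_\lambda(f)$. By (\ref{conv}) the right-hand side tends to $2B_0(d,f)-B_0(f)$. Letting $f$ tend to $d$, we get $\liminf B_\lambda(d_\lambda)\ge B_0(d)$.

Finally, $\lambda^{-11/2}e\ge(1-O(\lambda R))\int_0^R\beta_\lambda'^2\,d\tau$ for every $R$. In case (SR) this holds because $\hat X$ and $Y$ are orthonormal at $0$, and the minimizer has speed at most 1. Thus $\liminf\Phi_\lambda(x_\lambda)\ge B_0(d)+\|\beta'\|^2\ge q(\zeta)$.

\paragraph{Upper bound.} Let $\beta\in\mathcal V_\zeta$ and $d=\beta-\chi_\zeta$. Cutting off $d$ at infinity and adding a correction changes $B_0(d)+\|\beta'\|^2$ arbitrarily little. So we may assume that $d$ is supported in some $[0,R]$, with $R\ge2$. Put
$$\beta_\lambda=\beta+\vartheta\,(\chi^\lambda-\chi_\zeta)+\text{a correction},$$
and choose the correction so that $\ell_i(b)=\nu l_i$ for $i=0,1$. This means that the finite parts $\int_0^R\lambda^{-i}v_i(\lambda\tau)d_\lambda\,d\tau$ vanish. Without the correction they converge to
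$$\int_0^\infty\tau^i\beta\,d\tau-\int_0^\infty\tau^i\chi_\zeta\,d\tau=0,$$
since the finite part of a pure power on $(0,\infty)$ is zero. So the correction tends to $0$.

The functions $d_\lambda$ are supported in $[0,R]$. Dominated convergence and (\ref{conv}) give
$$B_\lambda(d_\lambda)\to B_0(d),\qquad\|\beta_\lambda'\|\to\|\beta'\| .$$
Up to $O(s^2)$, each component of $v$ is a linear combination of $v_0$ and $v_1$. Hence $\ell(b)=\nu l+O(\lambda^{23/4})$.

To reach $\partial M_{\le r}(T)$ we introduce a parameter $\delta\in[-\lambda^5,\lambda^5]$.
\begin{itemize}
\item In case (SR) we take the trajectory with this function $b$ and with $t=(1+\delta)s$. Since $|Y|=1$, we have $\sqrt e=\|\dot b\|+O(\lambda^{13/4})$.
\item In case (A) we add $\delta\max\big(0,1-(T-s)/\lambda^2\big)$ to $b$. This changes $\ell(b)$ by $O(\lambda^7)$, and it changes $s^2b$ and $\dot b$ in $L^2$ by $O(\lambda^6)$ and $O(\lambda^4)$ respectively.
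\end{itemize}
In both cases we obtain an admissible trajectory of size at most $\Lambda_0$, with control $u_\delta$ and end-point $x_\delta$. Uniformly in $\delta$, we have $B_\lambda(d_\lambda)\to B_0(d)$ and $\lambda^{-11/2}e\to\|\beta'\|^2$. By Proposition \ref{expansion} and (\ref{BBt}), the point $x_\delta$ satisfies
\begin{equation}\label{inU}
|x_\delta-A|=O(\lambda^5),\quad w=O(\nu^2),\quad\xi=\nu l+O(\lambda^{23/4}),\quad\xi_i=\nu l_i+o(\lambda^6)\ \ (i=0,1).
\end{equation}
Its coordinates $(t,b)$ are $(T+\delta T,O(\nu))$ in case (SR), and $(T,\delta+O(\nu))$ in case (A). Put $c'=2T$ in the first case and $c'=2u_*(A)>0$ in the second. The definition of $\psi$ and Proposition \ref{expansion} give
$$D(x_\delta)=-c'\delta+O(\nu),\qquad C(u_\delta)-r=c'\delta+O(\lambda^{11/2}).$$

For $\delta=-\lambda^5$ it follows that $x_\delta\in M_{\le r}(T)$. For $\delta=\lambda^5$ we have $x_\delta\notin M_{\le r}(T)$. Otherwise Propositions \ref{apriori} and \ref{expansion}, applied to a minimizer, would give $D(x_\delta)\ge-O(\Lambda_0^{23/4})$, which is false.

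Let $\delta$ be the largest value for which $x_\delta\in M_{\le r}(T)$. Then $x_\delta\in\partial M_{\le r}(T)\subset K$, and $C(u_\delta)\ge r$ by continuity of the cost. Hence $D(x_\delta)\le e+o(\lambda^{11/2})$. With (\ref{inU}), this shows that $x_\delta\in U_\lambda$. By (\ref{Phi}),
$$\limsup V(\lambda)\le B_0(d)+\|\beta'\|^2,$$
and we take the infimum over $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose two frequencies $\omega,\omega'$ with irrational ratio, both small enough for Lemma \ref{q}. For each of them we may assume that the given level $r$ is the cost of $\gamma$. In case (SR) this is because $M_{\le r}(T)=M_{\le R}(R)$ with $R=\sqrt{rT}$. In case (A), if $\varepsilon$ is small, (\ref{r}) and the intermediate value theorem provide a suitable $c$ near $c_0$. Proposition \ref{osc} and Lemma \ref{q} then give
\begin{equation}\label{V}
V(\lambda)=q_0+q_1\cos(2\omega\log\lambda-\phi_0)+o(1),\qquad q_1>0 .
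\end{equation}

1. The trajectory $\gamma$ is analytic and abnormal, and by Proposition \ref{apriori} it is the unique minimizer reaching $A$. For a small $\lambda_0$, consider the semialgebraic set
$$\Sigma=\bigcup_{0<\lambda<\lambda_0}\{x\in U_\lambda:\ \Phi_\lambda(x)<q_0\}.$$
The piece of index $\lambda$ meets $K$ if and only if $V(\lambda)<q_0$. On this piece, the continuous function $\rho=(|\xi|/|l|)^{10/57}$ equals $\lambda(1+O(\lambda^{1/40}))$.

Let $\lambda_j^-$ and $\lambda_j^+$ be the interlaced geometric sequences tending to $0$ at which the cosine in (\ref{V}) equals $-1$ and $+1$. For large $j$, the set $\Sigma\cap K$ contains a point $x_j$ with $|x_j-A|\le\lambda_j^-$ and $\rho(x_j)\sim\lambda_j^-$. It contains no point with $\rho=\lambda_j^+$, because $\lambda\sim\lambda_j^+$ implies $V(\lambda)\to q_0+q_1$. So the points $x_j$ lie in distinct connected components.

2. By (\ref{V}), $K$ defines the set
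$$\{a>0:\ V(a\lambda)-V(\lambda)\to0\text{ as }\lambda\to0\}=e^{\pi\Z/\omega}.$$
In the same way $K$ defines $e^{\pi\Z/\omega'}$. We conclude by Proposition \ref{hier}.
\end{proof}

\section{Application to sub-Riemannian geometry}
Let $(\Delta,g)$ be an analytic bracket generating sub-Riemannian structure, with distance $d$. The following statements hold in any analytic chart centered at the base point $0$.

\subsection{Spheres in rank 2}
\begin{cor}\label{spheres}
Suppose that $\Delta$ has rank 2 and admits a frame satisfying $(H)$ at $0$, which is generic if $n\ge20$. Then, for every analytic metric $g$ and every small $R>0$, the ball and the sphere of center $0$ and radius $R$ have properties 1 and 2 of Theorem \ref{main}. They belong to no o-minimal structure.
\end{cor}

\begin{proof}
By Lemma \ref{frames} with $a=0$, the Gram--Schmidt process gives an orthonormal frame satisfying $(H)$. The ball is $M_{\le R}(R)$. Since $d$ is continuous, the sphere contains the boundary of the ball.
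\end{proof}

In particular these spheres are neither exp-log nor Pfaffian. The corollary applies to the free Carnot groups of rank 2 and step at least 9, where by homogeneity it holds for all radii.

\subsection{The distance near the center, in any rank}
In rank at least 3, each small sphere of a generic structure is subanalytic. Agrachev and Gauthier \cite{AG} showed, by passing to the nilpotent approximation, that in large dimension the distance is nevertheless not subanalytic at the center. Their argument, combined with Corollary \ref{spheres}, shows that no larger tame category contains it either.

\begin{cor}
Let $\Delta$ have rank $m\ge2$, and suppose that it is free up to step 9 at $0$, which is generic for $n$ large. Then the restriction of $d(0,\cdot)$ to any Euclidean ball centered at $0$ defines $\Z$.
\end{cor}

\begin{proof}
By \cite{Be}, a polynomial change of variables gives privileged coordinates, and the distance of the nilpotent approximation is $\hat d(0,x)=\lim_{\varepsilon\to0}\varepsilon^{-1}d(0,\delta_\varepsilon x)$, where $\delta_\varepsilon$ denotes the weighted dilation. So $d(0,\cdot)$ defines the balls of $\hat d$ centered at $0$.

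Forgetting the coordinates of weight greater than 9 maps the nilpotent approximation onto the free Carnot group of rank $m$ and step 9. Killing $m-2$ generators maps that group onto the free Carnot group of rank 2 and step 9. Both maps are polynomial. They send balls onto balls, because they do not increase length and horizontal curves lift with the same length. We conclude by Corollary \ref{spheres}.
\end{proof}

\end{document}
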